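\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Inf}{\mathbb{I}}
\newcommand{\Layer}{\mathcal{L}}
\newcommand{\Col}{\operatorname{c}}
\newcommand{\ColSet}{\operatorname{cs}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\ripe}{\Phi_{\mathrm{ripe}}}

\title{Beeping Shortest-Path Trees below the Cost of\\ Hypergraph Bipartite Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dufoulon, Emek, and Gelles (ITCS 2023) construct shortest paths in beeping networks of unknown topology by first solving the \emph{hypergraph bipartite decomposition} (HBD) problem in $O(\log^3 n)$ rounds. We prove that their HBD procedure is optimal. Every randomized beeping algorithm that solves HBD with constant probability needs $\Omega(\log^3 n)$ rounds, even in networks of diameter at most $4$ with unique identifiers, and however many colors it uses. The same tight bound holds when each node only has to learn the identifier of one neighbor.

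We then show that shortest-path trees can be constructed faster than any HBD. As in the work of Dufoulon et al., each node outputs whether it belongs to a tree of shortest paths from the source to an arbitrary set of destinations. We solve this task in $O(D+\log n\,(\log\log n)^3)$ rounds with high probability, in anonymous networks of diameter $D$ whose nodes know a polynomial bound on $n$. This improves on their bound of $O(D\log^2 n+\log^3 n)$, and it is optimal up to the $(\log\log n)^3$ factor in the additive term.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a message passing network, a shortest-path tree is easy to build. Each node selects a neighbor that is one step closer to the source, and the destinations notify their ancestors. Both steps take it for granted that a node can address one of its neighbors.

The \emph{beeping model}~\cite{CK10,FW10} offers no such ability. In each round a node either beeps or listens, and a listener learns only whether at least one neighbor has beeped. Dufoulon, Emek, and Gelles~\cite{DEG23} initiated the study of shortest paths in this model. They consider an $n$-node network of diameter $D$ with a source $s$ and a set $Y$ of destinations. Every node outputs one bit, and the nodes that output $1$ must be the nodes of a tree formed by shortest paths from $s$ to the destinations. Their algorithms take $O(D\log\log n+\log^3 n)$ rounds for a single path and $O(D\log^2 n+\log^3 n)$ rounds for a tree.

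Both algorithms begin by restoring the ability to address a neighbor. Each node receives a color and a set of colors, so that the color of a node appears in the color set of exactly one of its neighbors in the previous distance layer. Finding such an assignment is the \emph{hypergraph bipartite decomposition} (HBD) problem. It is solved in~\cite{DEG23} with $O(\log^2 n)$ colors in $O(\log^3 n)$ rounds. The number of colors is optimal, by the radio broadcast lower bound of Alon, Bar-Noy, Linial, and Peleg~\cite{ABLP91}.

This leaves two questions. The first concerns the number of rounds. The procedure of~\cite{DEG23} spends $\Theta(\log n)$ rounds on each color, although each node uses just one color in the end. Can coding, feedback, or a larger palette reduce this cost? We show that they cannot (see Theorem~\ref{thm:lower} for the exact statement).

\begin{theorem}[HBD lower bound, simplified]
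\label{thm:lower:inf}
Every randomized beeping algorithm that solves HBD with constant probability in networks of unknown topology takes $\Omega(\log^3 n)$ rounds, regardless of its palette size.
\end{theorem}

Since the palette is unrestricted, identifiers may serve as colors. The theorem therefore determines the cost of one of the most basic operations in the model.

\begin{corollary}
\label{cor:parent}
Suppose that the nodes have unique $O(\log n)$-bit identifiers and do not know the topology. For every node to learn the identifier of some neighbor, with constant success probability, $\Omega(\log^3 n)$ rounds are necessary even when $D\le 4$. A BFS tree in which every node knows the identifier of its tree parent can be constructed in $O(D+\log^3 n)$ rounds whp,\footnote{An event holds \emph{with high probability} (whp) if it fails with probability at most $n^{-c}$, where the constant $c\geq 1$ may be chosen freely.} and neither term can be improved.
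\end{corollary}

The second question is the one that guides~\cite{DEG23}: can the dependence on $D$ be separated from the dependence on $n$? Theorem~\ref{thm:lower:inf} shows that any solution based on HBD pays an additive $\log^3 n$. However, the task asks a node only whether it belongs to the tree, and does not ask it to name its parent. We use this to remove the overhead on $D$ and, at the same time, to go far below $\log^3 n$ (see Theorem~\ref{thm:tree}).

\begin{theorem}[shortest-path tree, simplified]
\label{thm:tree:inf}
Suppose that the nodes know a polynomial bound on $n$. For every set $Y$ of destinations, the node set of a shortest-path tree from $s$ to $Y$ can be constructed in $O(D+\log n\,(\log\log n)^3)$ rounds whp.
\end{theorem}

Anonymous nodes need $\Omega(D+\log n)$ rounds to succeed whp (Observation~\ref{obs:trivial}). Hence the algorithm is optimal for $D\ge\log n\,(\log\log n)^3$. For smaller diameters a gap of at most $O((\log\log n)^3)$ remains, which we do not close.

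\subsection{Our Techniques}

\subparagraph*{The Cost of Naming a Neighbor}
Our hard networks have $N$ senders and a much larger number of receivers with random neighborhoods. A typical receiver has no influence on the senders. It thus faces a non-adaptive group testing problem: it learns which of $T$ fixed sets meet its neighborhood $R$, and it must name an element of $R$ with polynomially small error probability.

Given a decoder for this problem, we repeatedly delete from $R$ the element that it names, together with a random $\Theta(1/\log N)$ fraction of the other elements. The random deletions keep the law of $R$ close enough to a product law that the decoder continues to work for $\Theta(\log^2 N)$ steps. This peeling process is due to Kapralov et al.~\cite{KNPWWY17}, who used it to prove lower bounds for samplers in data streams. In their setting a deleted element can be subtracted from the sketch, so a single sketch reveals all the peeled elements. Nothing can be subtracted from an OR. In our setting each deletion uncovers new test outcomes, and these carry new information.

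The main step of our proof bounds the uncovered information. We split the remaining elements at random into two nearly independent halves, and show that a test which loses an element and retains $j$ elements needs to be charged only $O(2^{-j})$ bits. Each test is therefore charged $O(1)$ bits over the entire process. Each step yields $\Omega(\log N)$ bits, so $T=\Omega(\log^3 N)$.

\subparagraph*{Pruning, Anchoring, and Revoking}
Our tree algorithm starts with the whole network and deletes nodes in all layers at once. A node volunteers at random, and it is deleted unless all the remaining parents of one of its children have volunteered. This is the marking step of Beame and Luby~\cite{BL90}, used with a fixed probability. The remaining nodes form a valid tree exactly when every non-destination can be matched to a child of its own. We never compute such a matching. Instead, we observe that the nodes which are hard to delete satisfy Hall's condition.

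These nodes should stop volunteering, since a late deletion may leave nodes in earlier layers unmatched. We therefore \emph{anchor} a node once its anchored children make it hard to delete. Checking this whp takes $\Theta(\log n)$ rounds, and one anchoring may have to wait for another. So we anchor nodes after only $O((\log\log n)^3)$ samples, keep checking them, and \emph{revoke} those that fail, along with the nodes that relied on them.

Two rules keep revocations cheap. First, the threshold that an anchored node must meet decreases slowly with its age $\tau$. This makes a failure at age $\tau$ exponentially unlikely in $\tau$, even for a node on the borderline. Second, a node commits to supporting its parents only at a time when none of them is anchored. Dependencies then respect the order of anchoring, although no timestamps are sent, and the damage caused by a failure at age $\tau$ is at most $(\log n)^{O(\tau)}$. The first effect outweighs the second.

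\subsection{Additional Related Work}

General simulations of message passing by beeps~\cite{Davies23,GKKM25} have an overhead that is at least linear in the maximum degree. The $\Omega(\log^2 n)$ bound of~\cite{ABLP91}, matched in~\cite{BGI92}, is the counterpart of Corollary~\ref{cor:parent} for radio networks, where one successful round delivers a whole identifier. It does not give a cubic bound for beeps, because a beeping node also learns from rounds in which no neighbor, or several neighbors, transmit.

Finding one defective item by OR queries is studied in~\cite{ACK21,BH23}. When the number of defectives is unknown, Bshouty and Haddad-Zaknoon~\cite{BH23} prove that randomized non-adaptive algorithms with constant error need $\Omega(\log^2 N/\log\log N)$ tests. Lemma~\ref{lem:find} gives $\Omega(\log^2 N\log(1/\delta))$ tests for error $\delta\in[1/N,1/16]$. Bounds of this form are known for samplers that support deletions~\cite{KNPWWY17}, and they lead to an $\Omega(\log^3 n)$ bound for spanning forest sketches~\cite{NY19}. They do not apply here: without deletions, $\log N$ bits suffice to describe an element of a set.

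Trees that are crossed quickly except at a few slow edges underlie the radio broadcast algorithms of~\cite{GPX07,GHK15}. Our treatment of nodes with a single remaining parent is in the same spirit. Acting on weak evidence and rolling back later is familiar from optimistic simulation~\cite{Jefferson85} and interactive coding~\cite{Schulman92}.

\section{Preliminaries}
\label{sec:prelim}

\subparagraph*{Notations}
The network is a connected graph $G=(V,E)$ with $n$ nodes, diameter $D$, and source $s$. Layer $\Layer_i$ consists of the nodes at distance $i$ from $s$, and $d_{\max}\le D$ is the index of the last nonempty layer. The \emph{parents} of $v\in\Layer_i$ are its neighbors in $\Layer_{i-1}$, and its \emph{children} are its neighbors in $\Layer_{i+1}$. We write $[k]=\{1,\dots,k\}$, and $\log$ is to base $2$.

\subparagraph*{Model and Setting}
We use the model of~\cite{DEG23}. Rounds are synchronous. A beeping node hears nothing, and a listening node hears the OR of its neighbors' beeps. The nodes are anonymous, have private coins, and know a bound $\hat n$ with $n\le\hat n\le n^{O(1)}$. A node knows whether it is the source and whether it is a destination, but it knows nothing about its neighborhood. Destinations may wake up spontaneously, and any sleeping node wakes up when a neighbor beeps. Time is counted from the first wake-up until all nodes have terminated.

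\subparagraph*{Sweeps}
Suppose that the nodes share a clock and know their layers and $d_{\max}$. We describe our algorithm in terms of the following variant of the reverse beep waves of~\cite{DEG23}. In a \emph{sweep}, every node first chooses a \emph{down-bit}, based on its state and fresh coins. Then, for $i=d_{\max},\dots,0$ in this order, each node of $\Layer_i$ learns the OR of its parents' down-bits and the OR of its children's \emph{up-bits}, chooses its own up-bit, and updates its state. To \emph{send} a bit means to set it to $1$.

\begin{lemma}
\label{lem:sweeps}
Any $S$ consecutive sweeps can be executed in $O(D+S)$ rounds.
\end{lemma}
\begin{proof}
Group the rounds into slots of six, with one round for each direction and each residue modulo $3$ of the sender's layer. In one slot, every node can then send a bit in each direction, and can hear separately the OR of its parents' bits and the OR of its children's bits. For $t\ge0$, let $\Layer_i$ send its up-bits of sweep $t$ (if $t\ge 1$) and its down-bits of sweep $t+1$ in slot $2t+d_{\max}-i$. The inputs that $\Layer_i$ needs for sweep $t$ are the up-bits of $\Layer_{i+1}$ and the down-bits of $\Layer_{i-1}$. Both are sent in slot $2t+d_{\max}-i-1$.
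\end{proof}

\subparagraph*{Information Theory}
Entropy $\Ent$ and mutual information $\Inf$ are measured in bits. We use three standard facts about discrete random variables.
\begin{itemize}
\item[(F1)] If the law of $(X,X')$ is pointwise at most $2^{\Delta}$ times some product law, then $\Inf(X;X')\le\Delta$. Indeed, $\Inf(X;X')$ is the least divergence of the joint law from a product law.
\item[(F2)] If an event has probability at least $1/2$ under the law of $(X,X')$, and at most $\beta\le 1$ under the product of the marginals, then $\Inf(X;X')\ge\frac12\log(1/\beta)-1$. This follows by data processing.
\item[(F3)] $\Ent(W)\le\Ent(W\mid X)+\Ent(W\mid X')+\Inf(X;X')$, and likewise when all terms are conditioned on a further variable. Indeed, $\Inf(W;X)\le\Inf(W,X';X)\le\Inf(X';X)+\Ent(W\mid X')$.
\end{itemize}

\section{Problem Statement and Algorithm Overview}
\label{sec:statement}

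An \emph{HBD solution for layer $i$} assigns a color $\Col(v)$ to each $v\in\Layer_i$ and a color set $\ColSet(u)$ to each $u\in\Layer_{i-1}$, so that every $v\in\Layer_i$ has exactly one parent $u$ with $\Col(v)\in\ColSet(u)$. Each node outputs its own color or color set. The following theorem is proved in Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:lower}
There is a constant $\gamma>0$ such that the following holds as $n\to\infty$. For every randomized beeping algorithm, there is an $n$-node network with $d_{\max}=2$ on which the probability of producing an HBD solution for layer $2$ within $\gamma\log^3 n$ rounds is $o(1)$. This holds for any palette, and even if the nodes wake up together, share random bits, know $n$ and their layers, and have unique identifiers in $[n]$.
\end{theorem}

In the \emph{shortest-path tree construction} task, the source may first restrict the destinations to a set $J$ of target layers, chosen by a \emph{distance policy} from the layers that contain destinations. Let $Y_J$ be the set of destinations in these layers. We call $Z\subseteq V$ \emph{valid} if it is the node set of a tree that is a union of shortest paths from $s$, one to each node of $Y_J$. In particular, every leaf other than $s$ must be in $Y_J$. Each node outputs a bit, and the nodes that output $1$ must form a valid set. The following theorem is proved in Section~\ref{sec:tree}.

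\begin{theorem}
\label{thm:tree}
In the model of Section~\ref{sec:prelim}, there is an algorithm that, for every distance policy and every set of destinations with $Y_J\ne\emptyset$, solves the shortest-path tree construction task in $O(D+\log n\,(\log\log n)^3)$ rounds whp.
\end{theorem}

For comparison, we record the standard lower bound.

\begin{observation}
\label{obs:trivial}
In the same model, an algorithm that solves this task whp needs $\Omega(D)$ rounds on every network for some set of destinations, and $\Omega(\log n)$ rounds on some network of constant diameter.
\end{observation}
\begin{proof}
With one destination, some node sleeps for at least $D/2$ rounds. For the second bound, take a cycle $s,a,y,b$ with the single destination $y$, and attach $n-4$ leaves to $s$. Exactly one of $a,b$ must output $1$. Fix the coins of the other nodes. For a coin string $\omega$, record the beeps and the output, if any, of $a$ during the first $T$ rounds, when $a$ uses $\omega$ and $b$ is absent. There are at most $3\cdot2^T$ records, so the coins of $a$ and $b$ have the same record with probability at least $2^{-T}/3$. In that case both nodes follow this record in the real network, and the task is not solved in $T$ rounds.
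\end{proof}

\subsection{Scheme Overview}

\paragraph*{The Wake-Up Phase}
We reuse the first phase of~\cite{DEG23}, except that no node is turned off at its end.

\begin{theorem}[{\cite[Section~7]{DEG23}}]
\label{thm:wakeup}
There is an $O(D)$-round procedure that all nodes finish in the same round, after which each node knows its layer, $d_{\max}$, and $J$.
\end{theorem}

From now on we write $Y$ for $Y_J\cup\{s\}$. Each node knows whether it belongs to $Y$.

\paragraph*{The Tree Construction Phase}
Each node is \emph{free}, \emph{anchored}, or \emph{dead}. Free and anchored nodes are \emph{live}. Dead nodes stay dead and are silent. The nodes of $Y$ are always anchored, and all other nodes are initially free.

The phase consists of \emph{epochs} with three stages each. In the \emph{pruning stage} some free nodes die. In the \emph{anchoring stage} some free nodes become anchored. In the \emph{review stage} some anchored nodes are revoked and become free again. There are $O(D/L+\log n)$ epochs, each with $O(L)$ sweeps in expectation, where $L=\Theta((\log\log n)^3)$. The nodes that are live at the end output $1$.

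\section{Lower Bound for Hypergraph Bipartite Decomposition}
\label{sec:lower}

We first prove a lower bound for an abstract group testing problem, and then transfer it to beeping networks.

\subsection{Finding One Element}

Let $U$ be a set of size $N$, and fix \emph{tests} $S_1,\dots,S_T\subseteq U$. The \emph{pattern} $\sigma(R)\in\{0,1\}^T$ of a set or multiset $R$ over $U$ records which tests meet $R$. Let $\Po(\lambda)$ be the law of a multiset in which the elements of $U$ have independent Poisson multiplicities with mean $\lambda$. We call the individual copies of elements \emph{points}. For an integer $k$ with $1\le k\le(\log N)/200$, set
\[
\rho=e^{-1/k},\qquad r=\Bigl\lfloor\frac{k\ln N}{4}\Bigr\rfloor,\qquad \lambda_i=N^{-1/4}\rho^{\,i}\quad(0\le i\le r).
\]
Thus $N^{-1/2}\le\lambda_i\le N^{-1/4}$.

\begin{lemma}
\label{lem:find}
Let $f:\{0,1\}^T\to U$. Suppose that for every $0\le i<r$,
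\[
\Pr_{R\sim\Po(\lambda_i)}\bigl(f(\sigma(R))\notin R\bigr)\le2^{-3k-1}.
\]
Then $T\ge (r\log N)/80$.
\end{lemma}

The proof uses the following peeling process. Draw $R_0\sim\Po(\lambda_0)$. For $0\le i<r$, split the points of $R_i$ into three multisets $A_i,A_i',B_i$ as follows. If $R_i$ contains the element $f(\sigma(R_i))$, then one copy of it is \emph{picked} and placed in $B_i$. Every other point independently goes to $B_i$ with probability $1-\rho$, and to each of $A_i$ and $A_i'$ with probability $\rho/2$. Let $R_{i+1}$ consist of the points of $A_i$ and $A_i'$.

Without the picks, $R_i$ would have law $\Po(\lambda_i)$, and $A_i,A_i',B_i$ would be independent. The next lemma, a Poisson version of an argument of~\cite{KNPWWY17}, limits the effect of the picks.

\begin{lemma}
\label{lem:density}
For $0\le i<r$, the law of $R_i$ is pointwise at most $2^{3k}$ times $\Po(\lambda_i)$. The law of $(A_i,A_i',B_i)$ is pointwise at most $2^{4k}$ times $\Po(\rho\lambda_i/2)\times\Po(\rho\lambda_i/2)\times\Po((1-\rho)\lambda_i)$.
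\end{lemma}
\begin{proof}
Condition on $R_0$, regard its points as distinct, and fix a subset $Q$ of them. For $0\le j\le i$, define
\[
V_j=\mathbf 1[Q\subseteq R_j]\cdot\rho^{(i-j)|Q|}\,(1-\rho^{\,i-j})^{|R_j|-|Q|},
\]
where $0^0=1$. This is the probability that $i-j$ steps without picks would turn $R_j$ into $Q$.

View step $j<i$ as deleting the picked point, if any, and then keeping each remaining point with probability $\rho$. The first operation multiplies the displayed expression by at most $(1-\rho^{\,i-j})^{-1}$. The second, together with advancing $j$, preserves its expectation. Hence
\[
\Pr(R_i=Q\mid R_0)=\Ex[V_i\mid R_0]\le V_0\prod_{d\ge1}(1-\rho^d)^{-1}.
\]
The natural logarithm of the product is
\[
\sum_{d\ge1}\sum_{m\ge1}\frac{\rho^{dm}}{m}=\sum_{m\ge1}\frac1{m(e^{m/k}-1)}\le\frac{\pi^2k}{6}\le 3k\ln2 .
\]
Summing over the sets $Q$ that form a given multiset, and averaging over $R_0$, gives the first claim.

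Given $R_i$, a split with a pick is a split without a pick, conditioned on an event of probability $1-\rho\ge1/(2k)\ge2^{-k}$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Fix $i<r$, and abbreviate $A=A_i$, $A'=A_i'$, $B=B_i$, and $\sigma_i=\sigma(R_i)$. We bound $\Inf(B;\sigma_i)$ from both sides.

By Lemma~\ref{lem:density} and the hypothesis, a point is picked with probability at least $1/2$, and then $f(\sigma_i)\in B$. By the same lemma, any fixed element lies in $B$ with probability at most $2^{4k}N^{-1/4}$. So (F2) gives
\begin{equation}
\label{eq:info-lower}
\Inf(B;\sigma_i)\ge\tfrac18\log N-2k-1 .
\end{equation}

For the upper bound, let $W$ be the set of indices of the tests that meet $B$ and miss $R_{i+1}$. The triple $(B,\sigma_i,W)$ determines $\sigma_{i+1}$. Moreover, $\Inf(\sigma_{i+1};B)\le\Inf(A,A';B)\le4k$ by (F1) and Lemma~\ref{lem:density}. Therefore
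\[
\Ent(\sigma_{i+1})-4k\le\Ent(\sigma_{i+1}\mid B)\le\Ent(\sigma_i\mid B)+\Ent(W\mid B),
\]
which rearranges to
\begin{equation}
\label{eq:info-upper}
\Inf(B;\sigma_i)\le\Ent(\sigma_i)-\Ent(\sigma_{i+1})+\Ent(W\mid B)+4k .
\end{equation}

It remains to bound $\Ent(W\mid B)$. Let $n_{i,t}$ be the number of points of $R_i$ in $S_t$, and put
\[
C_i=\sum_{t\,:\,S_t\text{ meets }B_i}2^{-n_{i+1,t}} .
\]
Given $(A,B)$, the set $W$ is a subset of the tests that meet $B$ and miss $A$. So $\Ent(W\mid A,B)$ is at most the expected number of such tests. Given $(R_{i+1},B)$, each point of $R_{i+1}$ lies in $A$ independently with probability $1/2$, so this expected number is $\Ex C_i$. The same holds for $A'$. Also, $\Inf(A;A'\mid B)\le\Inf(A;A',B)\le4k$ by (F1). Now (F3) gives
\begin{equation}
\label{eq:uncovered}
\Ent(W\mid B)\le2\,\Ex C_i+4k .
\end{equation}
Combining \eqref{eq:info-lower}--\eqref{eq:uncovered} with $1\le k\le(\log N)/200$, we obtain
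\[
\Ent(\sigma_i)-\Ent(\sigma_{i+1})+2\,\Ex C_i\ \ge\ \tfrac18\log N-10k-1\ \ge\ \tfrac1{16}\log N .
\]

Sum this over $0\le i<r$. The entropies telescope to at most $\Ent(\sigma_0)\le T$. Whenever $S_t$ meets $B_i$, we have $n_{i+1,t}<n_{i,t}$. Hence each test contributes at most $\sum_{j\ge0}2^{-j}=2$ to $\sum_iC_i$. We conclude that $5T\ge(r\log N)/16$.
\end{proof}

An HBD color does not name a parent. It only names a set that contains exactly one parent. We show that this is no easier. From now on, let $N$ be sufficiently large and let $k=\lfloor(\log N)/200\rfloor$, so that $r=\Theta(\log^2N)$. Let $\mathcal D_i$ be the law of the support of $\Po(\lambda_i)$; it includes each element independently with probability $1-e^{-\lambda_i}$. Let $\mathcal D$ be the uniform mixture of $\mathcal D_0,\dots,\mathcal D_{r-1}$.

\begin{lemma}
\label{lem:isolate}
If $T<(r\log N)/80$, then every map $P:\{0,1\}^T\to2^U$ satisfies
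\[
\Pr_{R\sim\mathcal D}\bigl(|R\cap P(\sigma(R))|\ne1\bigr)\ge N^{-2}.
\]
\end{lemma}
\begin{proof}
Call $R$ \emph{bad} if $|R\cap P(\sigma(R))|\ne1$. For each pattern $z$, remove from $P(z)$ the elements of all tests $S_t$ with $z_t=0$. This does not change which sets are bad. Let $f(z)$ be an element of $P(z)$, or any element of $U$ if $P(z)$ is empty. By Lemma~\ref{lem:find}, for some $i$ the family $\mathcal F=\{R: f(\sigma(R))\notin R\}$ has $\mathcal D_i$-probability more than $2^{-3k-1}\ge N^{-1/50}$.

We map each $R\in\mathcal F$ to a bad set. If $R$ is bad, we map it to itself. Otherwise $P(\sigma(R))$ is nonempty, so $x=f(\sigma(R))$ lies in $P(\sigma(R))\setminus R$. Every test that contains $x$ meets $R$. Hence $R\cup\{x\}$ has the same pattern as $R$ and has two elements in $P(\sigma(R))$, and we map $R$ to this bad set.

Adding an element multiplies the $\mathcal D_i$-probability of a set by $e^{\lambda_i}-1\ge N^{-1/2}$, and each bad set has at most $N+1$ preimages. So the bad sets have $\mathcal D$-probability at least $N^{-1/50}N^{-1/2}/((N+1)r)\ge N^{-2}$.
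\end{proof}

\subsection{From Tests to Beeps}

In a network, the nodes of $\Layer_2$ can beep back and thereby influence the tests. We use so many of them that most have no influence.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lfloor n^{1/5}\rfloor$ and $T=\lfloor\gamma\log^3n\rfloor$, where $\gamma$ is small enough that $T<(r\log N)/80$. The network consists of the source, a set $U$ of $N$ \emph{senders} adjacent to the source, and $m=n-N-1\ge N^5/2$ \emph{receivers}. Identifiers are fixed in advance, and each node is told its role. Each receiver independently draws its neighborhood $R\subseteq U$ from $\mathcal D$. Except with probability at most $me^{-\sqrt N}$, all these neighborhoods are nonempty, and then the network is connected and the receivers form $\Layer_2$.

Run the algorithm for $T$ rounds. For every round and every sender that is adjacent to a beeping receiver in that round, declare the receiver of least identifier among these to be \emph{essential}. At most $NT$ receivers are essential. Independently of everything else, choose a uniformly random set of $N^3$ receivers, called \emph{probes}. Some probe is essential with probability at most $N^3\cdot NT/m\le2T/N$.

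Consider also the \emph{muted} execution, which has the same network and coins, but in which nobody hears the probes. If no probe is essential, then by induction on the rounds every node hears the same in the two executions, and so the outputs agree.

In the muted execution, condition on the set of probes, on all coins, and on the neighborhoods of the other receivers. This fixes the set $S_t$ of senders that beep in each round $t$, and it fixes the color sets of the senders. The neighborhoods of the probes are still independent with law $\mathcal D$. The color of a probe with neighborhood $R$ is a function of $\sigma(R)$. Let $P(\sigma(R))$ be the set of senders whose color sets contain this color, or the empty set if the probe has no output. By Lemma~\ref{lem:isolate}, each probe violates the HBD condition with probability at least $N^{-2}$, independently of the other probes. So all probes satisfy it with probability at most $(1-N^{-2})^{N^3}\le e^{-N}$.

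Thus, in the real execution, all receivers satisfy the HBD condition with probability at most $e^{-N}+2T/N=o(1)$. This remains $o(1)$ after conditioning on connectivity. By averaging, it is $o(1)$ on some connected network.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parent}]
The networks above have diameter at most $4$, and all neighbors of a receiver are its parents. If each receiver learns the identifier of a neighbor, it can use that identifier as its color, while each sender uses the singleton of its own identifier as its color set. This is an HBD solution, so $\Omega(\log^3n)$ rounds are necessary. Waking up all nodes may take $\Omega(D)$ rounds.

For the upper bound, apply Theorem~\ref{thm:wakeup}. By~\cite[Theorem~3]{DEG23}, HBD solutions with $O(\log^2n)$ colors can then be computed for all layers in $O(\log^3n)$ rounds whp. Allocate a window of $O(\log n)$ rounds to each color and each residue modulo $3$. In this window, a node beeps its identifier if its layer has that residue and its color set contains that color. Every node other than $s$ hears exactly one parent in the window of its own color and its parents' residue.
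\end{proof}

\section{Shortest-path Tree Construction}
\label{sec:tree}

\subsection{Detailed Description}

Let $n^{-c}$ be the desired error probability. We use the parameters
\[
\ell=\max\{\ell_0,\lceil\log\hat n\rceil\},\qquad K=\lceil\log\ell\rceil,\qquad L=2^{19}K^3,\qquad \theta_j=\frac7{128}-\frac{j}{64K}\quad(0\le j\le K).
\]
Here $\ell_0$ is a sufficiently large constant that depends on $c$. In particular, $\ell\ge L+1$. The number of epochs is
\[
t^*=\bigl\lceil100\,(d_{\max}/L+(c+2)\ell)\bigr\rceil+2^K .
\]
Before the first epoch, the source draws independent integers $g_1,\dots,g_{t^*}\ge0$ with $\Pr(g_t\ge j)=(L/(L+1))^j$. They are the lengths of the pruning stages. It broadcasts them in unary by pipelined beep waves~\cite{GH13}, in $O(D+t^*+\sum_tg_t)$ rounds, after which the nodes start the sweeps in a common round.

\subparagraph*{A Criterion for Validity}
For a live node $y\ne s$, let $\deg(y)$ be its current number of live parents. This number never increases. We call $y$ \emph{private} if $\deg(y)=1$, and \emph{exposed} if none of its parents is anchored.

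Suppose that each live node is marked independently with probability $1/8$. For a live node $u$ and a set $F$ of live nodes, let $p(u,F)$ be the probability that some child of $u$ in $F$ has all its live parents marked. We will use the bounds
\begin{equation}
\label{eq:union}
p(u,F)\le\sum_{y\in F,\ y\text{ child of }u}8^{-\deg(y)}
\qquad\text{and}\qquad
d\cdot8^{-d}\le\frac1{32}\quad\text{for }d\ge2 .
\end{equation}

\begin{lemma}
\label{lem:hall}
Let $Z\supseteq Y$ be the set of live nodes. Suppose that each node of $Z\setminus\{s\}$ has a live parent, and that $p(u,Z)\ge1/32$ for each $u\in Z\setminus Y$. Then $Z$ is valid.
\end{lemma}
\begin{proof}
We match the nodes of $Z\setminus Y$ to distinct live children. A node with a private child is matched to such a child. Let $S$ be any set of the remaining nodes of $Z\setminus Y$, and let $\Gamma$ be the set of their live children. No node of $\Gamma$ is private, so \eqref{eq:union} gives
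\[
\frac{|S|}{32}\le\sum_{u\in S}p(u,Z)\le\sum_{y\in\Gamma}\deg(y)\,8^{-\deg(y)}\le\frac{|\Gamma|}{32}.
\]
By Hall's theorem, the matching can be completed. Connect each matched child to the node that it is matched to, and connect every other node of $Z\setminus\{s\}$ to any live parent. The result is a tree on $Z$ whose paths from $s$ are shortest paths and whose leaves are in $Y$.
\end{proof}

\subparagraph*{Pledges and Tests}
An anchored node may hold a \emph{pledge}, which is either a \emph{wide pledge} or a \emph{link pledge}. It keeps the pledge until it is revoked. Only nodes that hold pledges count as support for their parents. The \emph{score} of a live node $u$ is $p(u,F)$, where $F$ is the set of nodes that hold pledges. The live nodes use three primitives, each time with fresh coins.
\begin{itemize}
\item A \emph{sample} is one sweep. Each live node marks itself with probability $1/8$, and sends a down-bit if it is unmarked. A node that holds a pledge and hears no down-bit sends an up-bit. A node that hears an up-bit records a \emph{hit}. The probability of a hit is the node's score.
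\item The \emph{solo test} consists of $L$ pairs of sweeps. Each live node sends a down-bit in one uniformly chosen sweep of each pair. A node $y$ passes if there is no pair in which it hears both down-bits. This happens with probability $2^{-(\deg(y)-1)L}$.
\item The \emph{size test} is one sweep, in which each live node sends a down-bit with probability $\ell^{-2}$. A node $y$ passes if it hears none. This happens with probability $(1-\ell^{-2})^{\deg(y)}$.
\end{itemize}

\subparagraph*{Tenures and Blocks}
A \emph{tenure} of a node outside $Y$ lasts from the moment it is anchored until it is revoked. A tenure is either \emph{linked} or \emph{scored}, according to how it begins. Its reviews are numbered $1,2,\dots$, where review $1$ is in the epoch in which it begins.

The samples of a scored tenure are grouped into \emph{blocks}. Block $0$ consists of the samples of the anchoring stage in which the tenure begins. For $j\in[K]$, block $j$ consists of the samples of reviews $2^{j-1},\dots,2^j-1$. Later samples are ignored.

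The phase is specified in Algorithm~\ref{alg:tree}. Each pruning step takes one sweep, in which the unmarked live nodes send down-bits and vetoes are sent as up-bits. Exposure is also checked in one sweep. So epoch $t$ takes $g_t+O(L)$ sweeps.

\begin{algorithm}[ht]
\caption{The tree construction phase}
\label{alg:tree}
\begin{algorithmic}[1]
\State \textbf{Init:} the nodes of $Y$ are anchored, all other nodes are free, and there are no pledges
\For{$t=1$ to $t^*$}
\Statex \hspace{1.4em}\textbf{Pruning stage:}
\For{$g_t$ steps}
\State each free node marks itself with probability $1/8$
\State each live node other than $s$ whose live parents are all marked sends a veto
\State each marked node that hears no veto dies, and all marks are erased
\EndFor
\Statex \hspace{1.4em}\textbf{Anchoring stage:}
\State each live node checks whether it is exposed, and runs the solo and size tests \label{line:census}
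\State each exposed anchored node that has no pledge and passed the size test makes a wide pledge \label{line:wide}
\State take $L$ samples
\ForAll{free nodes $u$, in one sweep,}
\If{$u$ hears an up-bit}
\State $u$ becomes anchored and begins a linked tenure
\ElsIf{$u$ had at least $\theta_0L$ hits}
\State $u$ becomes anchored and begins a scored tenure
\EndIf
\If{$u$ became anchored, and in Line~\ref{line:census} it was exposed and passed the solo test}
\State $u$ makes a link pledge and sends an up-bit
\EndIf
\EndFor
\Statex \hspace{1.4em}\textbf{Review stage:}
\State take $L$ samples and run the solo test
\State a node that holds a link pledge \emph{fails} if it did not pass this solo test
\State a scored node \emph{fails} if it has just completed a block $j\in[K]$ with hit frequency below $\theta_j$
\ForAll{anchored nodes $u\notin Y$, in one sweep,}
\If{$u$ fails or hears an up-bit} \Comment{$u$ is revoked}
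\State $u$ sends an up-bit if it holds a pledge
\State $u$ discards any pledge and becomes free
\EndIf
\EndFor
\EndFor
\State live nodes output $1$ and dead nodes output $0$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Tree Construction Phase}

We begin with four properties that hold in every execution.

\begin{lemma}
\label{lem:invariants}
\leavevmode
\begin{enumerate}
\item[(a)] Each live node other than $s$ has a live parent.
\item[(b)] Let $y\notin Y$ hold a pledge, and let $u$ be an anchored parent of $y$. Then $u\notin Y$, and the tenure of $u$ began in the same epoch as that of $y$ or in a later one. If the pledge is wide, then it began in a later one.
\item[(c)] The score of a node does not decrease from its block $0$ until the end of its scored tenure.
\item[(d)] Throughout a linked tenure of $u$, some child of $u$ holds a link pledge made in the epoch in which this tenure began.
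\end{enumerate}
\end{lemma}
\begin{proof}
In a pruning step, a live node either has an unmarked live parent, which survives, or sends a veto, in which case all its live parents survive. This proves (a).

The node $y$ in (b) was exposed at the start of the anchoring stage in which it pledged. So $u$ was anchored in that stage or later. A link pledge is made in the first epoch of a tenure, and a wide pledge is made in a later epoch. This proves (b).

Anchored nodes do not die, and a node that discards its pledge causes its anchored parents to be revoked. So no child of $u$ loses a pledge while a tenure of $u$ continues. This proves (d). It also proves (c), since the sets of live parents only shrink.
\end{proof}

\subparagraph*{Progress}
Give each node $v\in\Layer_i$ the weight $w(v)=(1+1/L)^i$. A \emph{head} is a free node that has no free private child. Our potential $\Phi$ is the total weight of the heads.

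\begin{lemma}
\label{lem:weights}
The free nodes have total weight at most $(L+1)\Phi$. The free nodes that are not private have total weight at most $\Phi$. If there is a free node, then $\Phi\ge1$.
\end{lemma}
\begin{proof}
Starting from a free node $v$, move to a free private child for as long as possible. This walk ends at a head $u$, and we charge $v$ to $u$. In particular, a head exists, and its weight is at least $1$.

The nodes charged to $u$ lie on the chain that starts at $u$ and follows unique live parents. Their total weight is at most $w(u)\sum_{j\ge0}(1+1/L)^{-j}=(L+1)w(u)$. Only the last node of this chain can be non-private, and its weight is at most $w(u)$.
\end{proof}

A head $u$ is \emph{ripe} if $p(u,F)\ge1/16$, where $F$ is the set of exposed anchored nodes. Let $\ripe$ be the total weight of the ripe heads. Pruning makes progress when $\ripe$ is small, and anchoring makes progress when it is large.

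\begin{lemma}
\label{lem:prune}
A pruning step never increases $\Phi$. Its expected decrease is at least $\frac{\Phi-2\ripe}{32(L+1)}$.
\end{lemma}
\begin{proof}
A marked node with a private child always hears a veto, so only heads die. Suppose that $v$ becomes a head in this step. Then one of its free private children $y$ has died. The node $y$ determines $v$, and $w(v)=w(y)-w(y)/(L+1)$. So $\Phi$ decreases by at least a $1/(L+1)$ fraction of the weight of the nodes that die.

Only exposed nodes send vetoes. Hence a head $u$ dies with probability $1/8-p(u,X)$, where $X$ is the set of exposed nodes. If $u$ is not ripe, this probability is at least
\[
\frac1{16}-\sum_{y\text{ free child of }u}8^{-\deg(y)} .
\]
The free children of a head are not private, and each is heavier than its parents. By \eqref{eq:union} and Lemma~\ref{lem:weights}, the expected weight of the nodes that die is therefore at least
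\[
\frac{\Phi-\ripe}{16}-\sum_{y\text{ free, not private}}w(y)\deg(y)\,8^{-\deg(y)}
\ \ge\ \frac{\Phi-\ripe}{16}-\frac{\Phi}{32}=\frac{\Phi-2\ripe}{32}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:anchor}
An anchoring stage never increases $\Phi$. Its expected decrease is at least $\ripe/2$.
\end{lemma}
\begin{proof}
Let $y$ be a free private child of a free node $v$. Then $y$ is exposed and passes the solo test. So if $y$ becomes anchored, it sends an up-bit and $v$ becomes anchored too. Hence no new heads appear. It remains to show that a ripe head $u$ becomes anchored with probability at least $1/2$.

Let $F$ be the set of exposed anchored nodes, and let $F'\subseteq F$ consist of those that pass the size test. All nodes of $F'$ hold pledges after Line~\ref{line:wide}. Consider the marking that defines $p(u,F)$. With probability at least $1-n8^{-\ell}\ge1-1/\ell$, no node with more than $\ell$ live parents has all of them marked. A node with at most $\ell$ live parents passes the size test with probability at least $1-1/\ell$, independently of the marking. Fixing one witnessing child for each marking that has one, we obtain
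\[
\Ex[p(u,F)-p(u,F')]\le2/\ell .
\]
By Markov's inequality, the score of $u$ is at least $1/16-1/256=\theta_0+1/256$, except with probability at most $512/\ell\le1/4$. In that case, by Hoeffding's inequality, $u$ has fewer than $\theta_0L$ hits with probability at most $e^{-2L/256^2}\le1/4$.
\end{proof}

The nodes do not know which of these two lemmas is the useful one at a given time. This is why the pruning stages have random lengths.

\begin{lemma}
\label{lem:epoch}
Condition on the first $t-1$ epochs. Let $\Phi^{(0)}$ be the potential at the start of epoch $t$, and let $\Phi'$ be the potential after its anchoring stage. Then $\Ex\Phi'\le\frac{64}{65}\Phi^{(0)}$.
\end{lemma}
\begin{proof}
The first $t-1$ epochs do not depend on $g_t$, so we may reveal $g_t$ gradually. Each successive action is then the anchoring stage with probability $1/(L+1)$, and a pruning step with probability $L/(L+1)\ge1/2$. By Lemmas~\ref{lem:prune} and~\ref{lem:anchor}, the next action decreases the current potential $\Phi$ in expectation by at least
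\[
\frac1{L+1}\Bigl(\frac{\Phi-2\ripe}{64}+\frac{\ripe}{2}\Bigr)\ge\frac{\Phi}{64(L+1)} .
\]
Let $\Phi^{(j)}$ be the potential after $j$ pruning steps, were pruning to continue indefinitely. These variables are independent of $g_t$. Since $\Pr(g_t\ge j)=(L+1)\Pr(g_t=j)$, summing over the actions gives
\[
\Phi^{(0)}-\Ex\Phi'\ \ge\ \sum_{j\ge0}\frac{\Pr(g_t\ge j)\,\Ex\Phi^{(j)}}{64(L+1)}\ =\ \frac{\Ex\Phi^{(g_t)}}{64}\ \ge\ \frac{\Ex\Phi'}{64}.\qedhere
\]
\end{proof}

\subparagraph*{Revocations}
Let $\eta=1/(128K)$, so that $\theta_{j-1}-\theta_j=2\eta$. A completed block is \emph{misleading} if its hit frequency differs by at least $\eta$ from the average of the node's scores at the samples of the block.

Fix a node, an epoch, and a block index, and consider the tenure that the node may begin in that epoch. Suppose that the block has $bL$ samples. The differences between hits and scores are martingale differences, each confined to an interval of length $1$. We take them to be $0$ once the tenure has ended or has failed to begin. By the Azuma--Hoeffding inequality, given any history up to the start of the anchoring stage of that epoch,
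\begin{equation}
\label{eq:misleading}
\Pr(\text{the block is completed and is misleading})\le2e^{-2\eta^2bL}=2e^{-64Kb}.
\end{equation}

A node is \emph{faulty} in a review if it fails in that review, or if it holds a link pledge and is not private.

\begin{lemma}
\label{lem:faulty}
Condition on the history up to the start of an anchoring stage. Let $v$ be free, and let $\tau\ge1$. The probability that $v$ begins a tenure in this stage and is faulty in review $\tau$ of that tenure is at most $\ell^{-16\tau}$.
\end{lemma}
\begin{proof}
Suppose that $v$ holds a link pledge and is not private in review $\tau$. This covers the case that $v$ fails because of the solo test. Then $v$ has passed $\tau$ earlier solo tests, one in the anchoring stage and $\tau-1$ in reviews, while having at least two live parents. This has probability at most $2^{-L\tau}$.

Otherwise the tenure is scored, $\tau=2^j-1$ for some $j\in[K]$, and the hit frequency of block $j$ is below $\theta_j$. The hit frequency of block $j-1$ was at least $\theta_{j-1}=\theta_j+2\eta$. By Lemma~\ref{lem:invariants}(c), the average score in block $j$ is at least that in block $j-1$. So one of these two blocks is misleading. Each of them has at least $\tau L/4$ samples, so by \eqref{eq:misleading} this has probability at most $4e^{-16K\tau}$.

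Finally, $2^{-L\tau}+4e^{-16K\tau}\le2^{-16K\tau}\le\ell^{-16\tau}$.
\end{proof}

Let $\mathcal G_t$ be the event that during the first $t$ epochs, no node makes a pledge while it has more than $\ell^4$ live parents. Every pledge requires passing the size test or the solo test, so
\begin{equation}
\label{eq:good}
\Pr(\neg\mathcal G_{t^*})\le nt^*\bigl(e^{-\ell^2}+2^{-\ell^4}\bigr).
\end{equation}

\begin{lemma}
\label{lem:cone}
Suppose that $\mathcal G_t$ holds. The total weight of the nodes revoked in epoch $t$ is at most $\sum_vw(v)\,\ell^{7\tau(v)}$. Here $v$ ranges over the nodes that are faulty in the review of epoch $t$, and $\tau(v)$ is the number of this review within the tenure of $v$.
\end{lemma}
\begin{proof}
Every revoked node is the end of a path that starts at a failing node, and in which each step goes from a node holding a pledge to an anchored parent. Let $v$ be the last faulty node on this path, keep only the part of the path that starts at $v$, and write $\tau=\tau(v)$.

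By Lemma~\ref{lem:invariants}(b), the epochs in which the tenures on this path began are nondecreasing, and they increase at each step that leaves a node with a wide pledge. They lie between $t-\tau+1$ and $t$, so there are at most $\tau-1$ such steps. A node after $v$ that holds a link pledge is not faulty, so it is private. Counting also the step that leaves $v$, at most $\tau$ steps leave non-private nodes.

A path from $v$ with $b$ such steps is determined by $b$ choices among at most $\ell^4$ live parents, and by the lengths of the $b+1$ runs of steps that leave private nodes. Every step divides the weight by $1+1/L$, so summing over the length of one run contributes a factor of at most $L+1\le\ell$. The ends of all these paths therefore have total weight at most
\[
w(v)\sum_{b=0}^{\tau}\ell^{4b}\,\ell^{\,b+1}\le2\ell^{5\tau+1}w(v)\le\ell^{7\tau}w(v).\qedhere
\]
\end{proof}

Let $\Phi_t$ be the potential at the end of epoch $t$, and let $\varphi_t=\Ex[\Phi_t\mathbf 1_{\mathcal G_t}]$.

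\begin{lemma}
\label{lem:decay}
For $0\le t\le t^*$, we have $\varphi_t\le n\,e^{d_{\max}/L}\cdot0.99^{\,t}$.
\end{lemma}
\begin{proof}
A review only adds free nodes, so every head that it creates is a revoked node. Hence it increases $\Phi$ by at most the revoked weight.

A node whose review in epoch $t$ has number $\tau$ was free at the start of the anchoring stage of epoch $t-\tau+1$. By Lemmas~\ref{lem:weights} and~\ref{lem:prune}, the nodes that were free at that time have total weight at most $\ell\,\Phi_{t-\tau}$. We have $\mathcal G_t\subseteq\mathcal G_{t-\tau}$, and $\mathcal G_{t-\tau}$ is determined by that time. So Lemmas~\ref{lem:epoch}, \ref{lem:faulty}, and~\ref{lem:cone} give
\[
\varphi_t\le\frac{64}{65}\varphi_{t-1}+\sum_{\tau=1}^{t}\ell^{7\tau}\,\ell^{-16\tau}\,\ell\,\varphi_{t-\tau}
\le\frac{64}{65}\varphi_{t-1}+\sum_{\tau=1}^{t}\ell^{-8\tau}\varphi_{t-\tau}.
\]
Initially, $\varphi_0\le n(1+1/L)^{d_{\max}}\le ne^{d_{\max}/L}$. The claim follows by induction, because
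\[
\frac{64}{65\cdot0.99}+\sum_{\tau\ge1}(0.99\,\ell^8)^{-\tau}<1 .\qedhere
\]
\end{proof}

We are now ready to prove our second main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We claim that whp the following three events hold.
\begin{enumerate}
\item[(i)] There is no free node at the end of any of the epochs $t^*-2^K,\dots,t^*$.
\item[(ii)] No tenure has a misleading block $K$.
\item[(iii)] No node passes the solo tests of $2^K$ consecutive reviews while it has at least two live parents.
\end{enumerate}
By Lemmas~\ref{lem:weights} and~\ref{lem:decay} and Markov's inequality, (i) fails with probability at most
\[
\Pr(\neg\mathcal G_{t^*})+\sum_{t= t^*-2^K}^{t^*}\varphi_t\le\Pr(\neg\mathcal G_{t^*})+100\,n\,e^{-(c+2)\ell}.
\]
Block $K$ has $2^{K-1}L\ge\ell L/2$ samples, so by \eqref{eq:misleading}, (ii) fails with probability at most $2nt^*e^{-32K\ell}$. Event (iii) fails with probability at most $nt^*2^{-L\ell}$. We have $n\le2^\ell$ and $t^*\le2^{2\ell}$. By \eqref{eq:good} and the choice of $\ell_0$, these probabilities add up to at most $n^{-c}/2$.

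Assume (i)--(iii). Let $Z$ be the final set of live nodes, and let $u\in Z\setminus Y$. By (i), $u$ is anchored, and its tenure has survived at least $2^K$ reviews. If the tenure is scored, then the hit frequency of its block $K$ is at least $\theta_K=5/128$. By (ii) and Lemma~\ref{lem:invariants}(c), its final score is at least $5/128-\eta\ge1/32$, and so $p(u,Z)\ge1/32$. If the tenure is linked, then by (iii) and Lemma~\ref{lem:invariants}(d), $u$ has a private child, and so $p(u,Z)=1/8$. By Lemmas~\ref{lem:hall} and~\ref{lem:invariants}(a), $Z$ is valid.

It remains to bound the time. The sum $\sum_t(g_t+1)$ is the number of trials needed for $t^*$ successes, when each trial succeeds with probability $1/(L+1)$. By the Chernoff bound, it exceeds $2(L+1)t^*$ with probability at most $e^{-t^*/4}\le n^{-c}/2$. Otherwise there are $O(Lt^*)=O(D+L\ell)$ sweeps. By Theorem~\ref{thm:wakeup} and Lemma~\ref{lem:sweeps}, the whole algorithm, including the initial broadcast, takes
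\[
O(D+L\ell)=O\bigl(D+\log n\,(\log\log n)^3\bigr)
\]
rounds.
\end{proof}

\end{document}
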